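\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{itemsep=0.0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*,align=left}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\ox{\bar x}
\def\emp{\emptyset}
\def\h{\hfill$\square$\medskip}
\def\pf{\noindent{\bf Proof.} }
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\iri}{iri}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\tri}{tri}
\DeclareMathOperator{\gri}{gri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\prim}{prim}
\DeclareMathOperator{\dual}{dual}
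\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf A Converse of the Fenchel-Rockafellar Theorem\\ and the Optimal Generalized Relative Interior}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We characterize the intersecting convex sets $C$ and $D$ in a Fr\'echet space for which Fenchel duality holds without a gap for all lower semicontinuous convex functions with domains $C$ and $D$. The answer involves a new notion, the tame relative interior, which lies between the relative interior and the intrinsic relative interior. For closed sets, a gap never occurs if and only if the origin is a tame relative interior point of $C-D$ or the pair satisfies a weak compactness condition. The first condition is sufficient for arbitrary domains and is strictly weaker than the Attouch-Brezis condition. No larger generalized relative interior that is compatible with translations and products can be used in its place.}

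\section{Introduction}

A duality theorem is easiest to apply when its hypotheses involve only the domains of the functions, because the domains describe the constraints of a problem and stay the same when the costs change. Many generalized relative interiors have been proposed in order to formulate such hypotheses in infinite dimensions; see, e.g., \cite{AB,BG,BL,BC,CMNS,GT,Z99}. It is natural to ask how far these hypotheses can be weakened.

Let $f,g\colon X\to(-\infty,\infty]$ be proper convex functions on a locally convex topological vector (LCTV) space $X$. The equality in question is
\begin{equation}\label{FR}
\inf\{f(x)+g(x)\;|\;x\in X\}=\sup\{-f^*(x^*)-g^*(-x^*)\;|\;x^*\in X^*\}.
\end{equation}
In finite dimensions it holds if $\ri(\dom f)\cap\ri(\dom g)\ne\emp$; see \cite[Theorem~31.1]{R70}. In LCTV spaces it holds if one function is continuous at a point where both are finite \cite{R66}. For lower semicontinuous (l.s.c.) functions on Banach spaces, Attouch and Brezis \cite{AB} proved \eqref{FR} when $\cone(\dom f-\dom g)$ is a closed subspace, and this remains true in Fr\'echet spaces \cite{Rod,Z}. The quasi-relative interior of Borwein and Lewis \cite{BL} does not suffice by itself, as shown by Gowda and Teboulle \cite{GT}. The duality theorems built on it therefore carry additional assumptions on the epigraphs; see \cite{BC}. In particular, Cuong, Mordukhovich, Nam, and Sandine \cite{CMNS} obtained \eqref{FR} when the infimum is attained, the quasi-relative interiors of the domains meet, and the intrinsic and quasi-relative interiors coincide for $\dom f-\dom g$ and for two sets formed from the epigraphs. Their assumptions on the domains imply that the origin lies in the intrinsic relative interior of $\dom f-\dom g$. A second classical source of \eqref{FR}, unrelated to interiority, is weak compactness.

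Necessary conditions are known for some related questions. For one fixed pair $(f,g)$, Borwein, Burachik, and Yao \cite{BBY} characterized the validity of \eqref{FR} under all linear perturbations by a closedness property of $\ve$-subdifferentials. Tiba and Z\u{a}linescu \cite{TZ} and Ernst and Th\'era \cite{ET} studied the necessity of qualification conditions for the existence of multipliers and for exact sum rules, which require dual attainment. For ordinary convex programs in Euclidean spaces, Ernst and Volle \cite{EV} described the feasible sets and the objectives that never produce a gap. To our knowledge, the pairs of domains that guarantee \eqref{FR} have not been determined.

The main goal of this paper is to determine them in all Fr\'echet spaces. We introduce the \emph{tame relative interior} $\tri(\Omega)$ of a convex set, which satisfies
\begin{equation*}
\ri(\Omega)\subset\tri(\Omega)\subset\iri(\Omega)\subset\qri(\Omega).
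\end{equation*}
For closed convex sets $C$ and $D$ with $C\cap D\ne\emp$, our main result (Theorem~\ref{main}) says that \eqref{FR} holds for all l.s.c.\ convex functions with $\dom f=C$ and $\dom g=D$ \emph{if and only if} at least one of the following conditions is satisfied:
\begin{itemize}
\item $0\in\tri(C-D)$;
\item whenever $x_n\in C$, $y_n\in D$, and $x_n-y_n\to0$, the sequence $\{x_n\}$ has a weakly convergent subsequence.
\end{itemize}
Thus interiority and compactness are the only ways in which the domains can enforce duality. The theorem also covers nonclosed domains. It implies that the tame relative interior is the largest generalized relative interior of $\dom f-\dom g$ for which the Fenchel-Rockafellar theorem is valid (Corollary~\ref{optimal}).

The paper is organized as follows. Section~2 introduces the tame relative interior and computes it in Banach spaces. In Section~3 we prove that it is sufficient for duality. We also establish the main tool for the converse, an interpolation theorem showing that lower semicontinuity imposes almost no restriction along a sequence that is not relatively weakly compact. Section~4 contains the characterization, its consequences, and an example showing that metrizability cannot be dropped. All spaces are real and Hausdorff, and our notation follows \cite{Z}.

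\section{On Tame Relative Interiors}

Let $\Omega$ be a convex subset of an LCTV space $X$, and let $\cone(\Omega):=\{tx\;|\;t\ge0,\;x\in\Omega\}$. The \emph{relative interior} $\ri(\Omega)$ is the interior of $\Omega$ in its closed affine hull. A point $x\in\Omega$ belongs to the \emph{intrinsic relative interior} $\iri(\Omega)$ if $\cone(\Omega-x)$ is a subspace, and to the \emph{quasi-relative interior} $\qri(\Omega)$ if the closure of this cone is a subspace. We write $\rec(\Omega):=\{r\in X\;|\;\Omega+r\subset\Omega\}$ and denote by $\delta_\Omega$ the indicator function of $\Omega$.

The symbol $\Gamma(C)$ stands for the set of proper l.s.c.\ convex functions on $X$ whose domain is \emph{exactly} $C$. We call $C$ a \emph{domain} if $\Gamma(C)\ne\emp$. Every nonempty closed convex set is a domain.

We use the following classical facts; see \cite[\S\S20, 24]{K} for the first two and \cite{Z} for the others. Recall that $X$ is \emph{quasi-complete} if its closed bounded subsets are complete.
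\begin{enumerate}[label={\rm(F\arabic*)}]
\item In a Fr\'echet space, the closed convex hull of a compact (weakly compact) set is compact (weakly compact), and weakly compact sets are weakly sequentially compact. A subset of a quasi-complete LCTV space is relatively weakly compact if each of its sequences has a weak cluster point.
\item If $K\subset X$ is nonempty, compact, and convex, then $X_K:=\spn(K)$, normed by the gauge of $\co(K\cup-K)$, is a Banach space continuously embedded in $X$.
\item (Robinson-Ursescu theorem) Let $Z$ and $W$ be Fr\'echet spaces. If the projection onto $W$ of a closed convex subset of $Z\times W$ is absorbing, then it is a neighborhood of the origin.
\item (Sandwich theorem) If a proper concave function lies below a continuous convex function $X\to\R$, then some continuous affine function lies between them.
\item If $\mu\colon X\to[-\infty,\infty]$ is convex and $\mu(0)<\infty$, then $\mu^{**}(0)=\liminf_{u\to0}\mu(u)$, where $u=0$ is allowed in the lower limit.
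\end{enumerate}

\begin{Definition}\label{tri} Let $\Omega$ be a convex subset of an LCTV space $X$. Denote by $\Lambda(\Omega)$ the set of linear, not necessarily continuous, functionals $\xi\colon X\to\R$ that are bounded on each compact convex subset of $\Omega$. The {\sc tame relative interior} of $\Omega$ is
\begin{equation*}
\tri(\Omega):=\big\{x\in\iri(\Omega)\;\big|\;\xi|_\Omega\mbox{ \rm is continuous at }x\mbox{ \rm for every }\xi\in\Lambda(\Omega)\big\}.
\end{equation*}
\end{Definition}

The set $\Lambda(\Omega)$ is a vector space containing $X^*$, and it does not change when $\Omega$ is translated. Hence $\tri(\Omega+x)=\tri(\Omega)+x$, and $\Lambda(C-D)\subset\Lambda(C)\cap\Lambda(D)$ for nonempty convex sets $C$ and $D$. We first show that the functionals in $\Lambda(C)$ are controlled by any nonnegative member of $\Gamma(C)$.

\begin{Lemma}\label{dominate} Let $X$ be a Fr\'echet space, let $f\in\Gamma(C)$ be nonnegative, and let $\xi\in\Lambda(C)$. Then there exist $\rho\ge1$ and a weakly continuous seminorm $s$ on $X$ such that
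\begin{equation*}
|\xi|\le\rho(1+f)+s.
\end{equation*}
In particular, if $C$ is a closed subspace, then $\xi|_C$ is continuous.
\end{Lemma}
\pf We may assume that $0\in C$. Let $q_1\le q_2\le\ldots$ be seminorms generating the topology. We claim that $|\xi|\le4^n(1+f+q_n)$ for some $n$. Otherwise there are $x_n\in C$ with $|\xi(x_n)|>4^n\beta_n$, where $\beta_n:=1+f(x_n)+q_n(x_n)$. The points $z_n:=x_n/(2^n\beta_n)$ satisfy
\begin{equation*}
q_n(z_n)\le2^{-n},\quad f(z_n)\le f(0)+1,\quad|\xi(z_n)|>2^n.
\end{equation*}
Thus $z_n\to0$, and the closed convex hull of $\{z_n\}$ is compact. It lies in a sublevel set of $f$, and hence in $C$. This contradicts $\xi\in\Lambda(C)$ and proves the claim.

By (F4), there are continuous affine functions $a_\pm$ with $\pm\xi-4^nf\le a_\pm\le4^n(1+q_n)$. Let $s$ be the sum of the absolute values of their linear parts, and take $\rho$ large. The last assertion follows by choosing $f=\delta_C$. \h

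\begin{Proposition}\label{basic} Let $X$ and $Y$ be Fr\'echet spaces, and let $\Omega\subset X$ be nonempty and convex. Then we have:
\begin{enumerate}
\item $\ri(\Omega)\subset\tri(\Omega)\subset\iri(\Omega)\subset\qri(\Omega)$.
\item $\tri(\Omega\times Y)=\tri(\Omega)\times Y$.
\end{enumerate}
\end{Proposition}
\pf In (a) only the first inclusion needs an argument. Suppose that $0\in\ri(\Omega)$. Then $E:=\cone(\Omega)$ is a closed subspace, and $\Omega$ absorbs its compact subsets. Hence every $\xi\in\Lambda(\Omega)$ belongs to $\Lambda(E)$ and is continuous on $E$ by Lemma~\ref{dominate}.

For (b), note that $\iri(\Omega\times Y)=\iri(\Omega)\times Y$. A linear functional $(x,y)\mapsto\xi_1(x)+\xi_2(y)$ belongs to $\Lambda(\Omega\times Y)$ if and only if $\xi_1\in\Lambda(\Omega)$ and $\xi_2\in\Lambda(Y)=Y^*$. \h

In Banach spaces there is a test that avoids discontinuous functionals.

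\begin{Theorem}\label{banach} Let $\Omega$ be a convex subset of a Banach space $X$. Suppose that $E:=\spn(\Omega)$ carries a complete norm $\|\cdot\|_E$ for which the inclusion $E\subset X$ is continuous and $\Omega$ is a neighborhood of the origin in $E$. Then $0\in\tri(\Omega)$ if and only if both of the following conditions hold:
\begin{enumerate}
\item The set $\{u\in\Omega\;|\;\|u\|\le\ve\}$ is bounded in $E$ for some $\ve>0$.
\item The restrictions to $E$ of the elements of $X^*$ are norm dense in $E^*$.
\end{enumerate}
\end{Theorem}
\pf We first check that $\xi\in\Lambda(\Omega)$ if and only if $\xi|_E\in E^*$. A null sequence in $E$ lies in a compact convex subset of $E$, and $\Omega$ absorbs this subset. So each $\xi\in\Lambda(\Omega)$ is bounded on the null sequences of $E$, and $\xi|_E\in E^*$. Conversely, if $K\subset\Omega$ is nonempty, convex, and compact in $X$, then the inclusion $X_K\subset E$ has closed graph. Thus $K$ is bounded in $E$.

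Since $0\in\iri(\Omega)$, it follows that $0\in\tri(\Omega)$ if and only if every sequence in $\Omega$ that tends to zero in $X$ is weakly null in $E$. Conditions (a) and (b) clearly imply this property, and the property implies (a) by the uniform boundedness principle. To derive (b) from it, fix $\xi\in E^*$ and $\eta>0$. Since $\Omega$ contains a ball of $E$ centered at the origin, there is $\delta>0$ such that $|\xi(u)|\le\eta$ whenever $\|u\|_E\le1$ and $\|u\|\le\delta$. Therefore $\xi-\eta\|\cdot\|_E\le(\eta/\delta)\|\cdot\|$ on $E$. By (F4) and homogeneity, some $x^*\in X^*$ satisfies $\xi-\eta\|\cdot\|_E\le x^*$ on $E$, that is, $\|\xi-x^*\|_{E^*}\le\eta$. \h

\begin{Remark}{\rm Condition (b) is automatic if $E$ is reflexive, because $X^*$ separates the points of $E$. Moreover, the required norm exists whenever $\Omega=C-D$ is a difference of domains and $0\in\iri(\Omega)$. Indeed, take $f\in\Gamma(C)$, $g\in\Gamma(D)$, $\ox\in C\cap D$, and put
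\begin{equation*}
V:=\big\{x-y\;\big|\;f(x)+g(y)\le f(\ox)+g(\ox)+1,\;\|x-\ox\|+\|y-\ox\|\le1\big\}.
\end{equation*}
The set $V\cap(-V)\subset\Omega$ is bounded, symmetric, absorbing in $E$, and stable under countable convex combinations. Its gauge is therefore a complete norm on $E$.}
\end{Remark}

\begin{Example}\label{lp}{\rm For $1\le p<2$, let $\Omega_p$ be the closed unit ball of $\ell^p$, viewed as a closed convex subset of $\ell^2$. The set $\Omega_1$ is a standard example in this subject; see \cite{BG,CMNS}. We have $\ri(\Omega_p)=\emp$ and $0\in\iri(\Omega_p)$. The space $\ell^2$ is dense in $(\ell^p)^*$ exactly when $p>1$. By Theorem~\ref{banach}, $0\in\tri(\Omega_p)$ for $1<p<2$, while $0\notin\tri(\Omega_1)$. So the first two inclusions in Proposition~\ref{basic}(a) can be strict.}
\end{Example}

\section{Marginal Functions and Convex Interpolation}

In this section we prepare both directions of the main theorem. Let $T\colon Z\to X$ be a continuous linear mapping between Fr\'echet spaces, and let $\Phi$ be a proper l.s.c.\ convex function on $Z$. The \emph{marginal function}
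\begin{equation}\label{marginal}
\mu(u):=\inf\{\Phi(z)\;|\;Tz=u\},\quad u\in X,
\end{equation}
is convex, and its domain is $\Omega:=T(\dom\Phi)$.

\begin{Lemma}\label{absorb} Suppose that $0\in\iri(\Omega)$, $T\bar z=0$, and $\Phi(\bar z)<\lambda<\infty$. Let $S:=\{z\in Z\;|\;\Phi(z)\le\lambda\}$. Then for each nonempty compact convex set $K\subset\Omega$ there is $\ve>0$ such that $\pm\ve K\subset T(S)$.
\end{Lemma}
\pf Every $u\in X_K\subset\cone(\Omega)$ has the form $u=tTz$ with $t\ge0$ and $z\in\dom\Phi$. Since $\bar z+\alpha(z-\bar z)\in S$ for small $\alpha>0$, the set $T(S)\cap X_K$ is absorbing in $X_K$. It is the projection of the closed convex subset $\{(z,u)\in S\times X_K\;|\;Tz=u\}$ of $Z\times X_K$, and so (F3) applies. \h

\begin{Theorem}\label{subgrad} If $0\in\iri(\Omega)$ and $\mu(0)$ is finite, then there exists $\xi\in\Lambda(\Omega)$ such that
\begin{equation}\label{sub}
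\mu(u)\ge\mu(0)+\xi(u)\;\mbox{ for all }\;u\in X.
\end{equation}
Consequently, $\mu$ is l.s.c.\ at every point of $\tri(\Omega)$.
\end{Theorem}
\pf The set $\Omega$ is absorbing in the subspace $E:=\cone(\Omega)$. Hence the directional derivative $\mu'(0;\cdot)$ is finite and sublinear on $E$. By the Hahn-Banach theorem it majorizes a linear functional on $E$, and any linear extension $\xi$ of this functional to $X$ satisfies \eqref{sub}. In the notation of Lemma~\ref{absorb} we have $\xi\le\lambda-\mu(0)$ on $T(S)$. That lemma then gives $\xi\in\Lambda(\Omega)$.

For the last assertion we may assume, by translation, that the point is the origin. If $\mu(0)=-\infty$, there is nothing to prove. Otherwise use \eqref{sub} and the continuity of $\xi|_\Omega$ at the origin. \h

\begin{Corollary}\label{composite} Let $A\colon X\to Y$ be a continuous linear mapping between Fr\'echet spaces, and let $f$ and $g$ be proper l.s.c.\ convex functions on $X$ and $Y$, respectively. If $0\in\tri\big(A(\dom f)-\dom g\big)$, then
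\begin{equation*}
\inf\{f(x)+g(Ax)\;|\;x\in X\}=\sup\{-f^*(A^*y^*)-g^*(-y^*)\;|\;y^*\in Y^*\}.
\end{equation*}
\end{Corollary}
\pf Take $\Phi(x,y):=f(x)+g(y)$ and $T(x,y):=Ax-y$. The two sides are $\mu(0)$ and $\mu^{**}(0)$, so Theorem~\ref{subgrad} and (F5) apply. \h

By (F3), the Attouch-Brezis condition is equivalent to $0\in\ri\big(A(\dom f)-\dom g\big)$. It therefore implies the assumption of Corollary~\ref{composite}.

We turn to the tools for the converse. The inductive construction in the next proof is the classical one from James' work on weak compactness \cite{J}.

\begin{Lemma}\label{james} Let $X$ be a quasi-complete LCTV space, and let $\{z_n\}\subset X$ be a sequence that is not relatively weakly compact. Then there exist a subsequence, not relabeled, and a continuous seminorm $q$ with the following property. For any $x\in X$ and $\ve>0$ there is $h\in X^*$ such that
\begin{equation*}
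|h|\le q,\quad h(x)\le\ve,\quad h(z_n)\ge0\;\mbox{ for all }n,\quad h(z_n)\ge1\;\mbox{ for all large }n.
\end{equation*}
\end{Lemma}
\pf If the sequence is unbounded, then $0\le\la x^*,z_n\ra\to\infty$ along a subsequence for some $x^*\in X^*$. Take $q:=|x^*|$ and $h:=\alpha x^*$ with small $\alpha\in(0,1]$.

Suppose that the sequence is bounded. For a continuous seminorm $p$, let $X_p$ be the completion of the normed space $X/\ker p$, and let $\pi_p\colon X\to X_p$ be the canonical mapping. The space $X$ embeds into $\prod_pX_p$. The closed convex hull of $\{z_n\}$ is complete, and so its image is weakly closed in this product. By the Tychonoff theorem, there is $p$ for which the sequence $w_n:=\pi_pz_n$ is not relatively weakly compact. It thus has a weak$^*$ cluster point $w^{**}\in X_p^{**}$ with $\delta:=\dist(w^{**},X_p)>0$.

If $L\subset X_p$ is a finite-dimensional subspace, then the norm of $w^{**}$ on $L^\perp$ equals $\dist(w^{**},L)\ge\delta$. We can therefore choose inductively $h_k\in X_p^*$ and $n_k>n_{k-1}$ so that
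\begin{equation*}
\|h_k\|\le3/\delta,\quad w^{**}(h_k)=2,\quad h_k(w_{n_j})=0\;\;(j<k),\quad h_j(w_{n_k})\ge1\;\;(j\le k).
\end{equation*}
Then $h_k\to0$ pointwise on the closed span $W$ of $\{w_{n_j}\}$. We use the subsequence $\{z_{n_j}\}$ and the seminorm $q:=9p/\delta$.

Let $v:=\pi_px$. If $v\in W$, take $h:=h_k\circ\pi_p$ with large $k$. Otherwise choose $w\in W$ with $\|v-w\|\le2\dist(v,W)$, and choose $e\in W^\perp$ with $e(v)=1$ and $\|e\|=1/\dist(v,W)$. The functional $h_k-h_k(v-w)e$ has norm at most $9/\delta$, agrees with $h_k$ on $W$, and takes the value $h_k(w)$ at $v$. For large $k$ its composition with $\pi_p$ is the required $h$. \h

In the following theorem the function $\theta$ is not assumed to be l.s.c.

\begin{Theorem}\label{interp} Let $X$ be a quasi-complete LCTV space, let $F\in\Gamma(C)$ with $0\in C$, and let $\theta\colon C\to\R$ be a convex function with $\theta\le F$ on $C$. Suppose that $x_n\in C$ and $\tau_n>0$ satisfy $F(x_n)-\theta(x_n)\le\tau_n$, and that $\{x_n/\tau_n\}$ is not relatively weakly compact. Then there exists a proper l.s.c.\ convex function $\ph$ on $X$ such that
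\begin{equation*}
\theta\le\ph<\infty\;\mbox{ on }C,\quad\ph(0)=\theta(0),\quad\ph(x_n)=\theta(x_n)\;\mbox{ along a subsequence}.
\end{equation*}
\end{Theorem}
\pf Apply Lemma~\ref{james} to $\{x_n/\tau_n\}$, pass to the resulting subsequence, and put $x_0:=0$. Let $\ph$ be the supremum of all continuous affine functions $a$ satisfying
\begin{equation}\label{family}
a\le F+q\;\mbox{ and }\;a(x_n)\le\theta(x_n)\;\mbox{ for all }\;n\ge0.
\end{equation}
It suffices to find, for given $x\in C$ and $\ve>0$, such a function with $a(x)\ge\theta(x)-2\ve$. Take $h$ from Lemma~\ref{james}, and choose $N$ so that $h(x_n)\ge\tau_n$ for $n>N$. Consider the sets
\begin{equation*}
P:=\co\{(x_n,\theta(x_n))\;|\;0\le n\le N\},\quad Q:=\overline{\co}\,(P\cup\epi F).
\end{equation*}

We claim that $Q\subset\epi\theta$. Both $P$ and $\epi F$ lie in the convex set $\epi\theta$. A point of $Q$ is the limit of a net $t_ie_i+(1-t_i)p_i$ with $t_i\in[0,1]$, $e_i\in\epi F$, and $p_i\in P$. By compactness we may assume that $t_i\to t$ and $p_i\to p=(y,\alpha)\in P$. If $t>0$, then $e_i$ converges to a point of $\epi F$, and so the limit lies in $\epi\theta$. If $t=0$, then $t_ie_i$ converges to some $w$, and the limit is $p+w$. Put $e:=(y,F(y))$. For every $\lambda>1$ we have
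\begin{equation*}
e+\lambda w=\lim\big((1-\lambda t_i)e+\lambda t_ie_i\big)\in\epi F,
\end{equation*}
and therefore
\begin{equation*}
p+w+\Big(0,\frac{F(y)-\alpha}{\lambda}\Big)=\Big(1-\frac1\lambda\Big)p+\frac1\lambda(e+\lambda w)\in\epi\theta.
\end{equation*}
Only the last coordinate depends on $\lambda$. Letting $\lambda\to\infty$ gives $p+w\in\epi\theta$, which proves the claim.

Thus $(x,\theta(x)-\ve)$ can be strictly separated from $Q$. Since $(x,F(x))\in Q$ lies above this point, the separating hyperplane is the graph of a continuous affine function $b$ with
\begin{equation*}
b\le F,\quad b(x_n)\le\theta(x_n)\;\mbox{ for }0\le n\le N,\quad b(x)>\theta(x)-\ve.
\end{equation*}
Let $a:=b-h$. Then $a\le F+q$ and $a(x)\ge\theta(x)-2\ve$. For $0\le n\le N$ we have $a(x_n)\le\theta(x_n)$ because $h(x_n)\ge0$. For $n>N$ we have $a(x_n)\le F(x_n)-\tau_n\le\theta(x_n)$. This verifies \eqref{family}. \h

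When Theorem~\ref{interp} does not apply, we will encounter a direction of recession. The next elementary lemma handles that case.

\begin{Lemma}\label{ray} Let $X$ be a Fr\'echet space, and let $f\in\Gamma(C)$.
\begin{enumerate}
\item If $\sup_nf(x_n)<\infty$, $\tau_n\to\infty$, and $x_n/\tau_n\to r$ weakly, then $f(x+tr)\le f(x)$ for all $x\in C$ and $t\ge0$. In particular, $r\in\rec(C)$.
\item If $r\in\rec(C)$ and $f\ge s$ for a continuous seminorm $s$ with $s(r)>0$, then the function $f_r(x):=\inf_{t\ge0}f(x-tr)$ belongs to $\Gamma(C)$.
\end{enumerate}
\end{Lemma}
\pf (a) The points $(1-t/\tau_n)x+(t/\tau_n)x_n$ converge weakly to $x+tr$, and $f$ is convex and weakly l.s.c.

(b) The function $f_r$ is convex and nonnegative, with domain $C+[0,\infty)r=C$. Let $x_k\to x$ and $f_r(x_k)<\lambda$. Choose $t_k\ge0$ with $f(x_k-t_kr)<\lambda$. Then $t_ks(r)\le\lambda+s(x_k)$, so a subsequence of $\{t_k\}$ converges. This yields $f_r(x)\le\lambda$. \h

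\section{Duality Pairs and a Converse of the Fenchel-Rockafellar Theorem}

Throughout this section, $C$ and $D$ are domains in $X$ with $C\cap D\ne\emp$. For $f\in\Gamma(C)$ and $g\in\Gamma(D)$, denote the left- and right-hand sides of \eqref{FR} by $\prim(f,g)$ and $\dual(f,g)$. Taking $\Phi(x,y):=f(x)+g(y)$ and $T(x,y):=x-y$ in \eqref{marginal}, we get from (F5) that
\begin{equation}\label{values}
\prim(f,g)=\mu(0),\qquad\dual(f,g)=\liminf_{u\to0}\mu(u).
\end{equation}
These formulas hold in any LCTV space.

\begin{Definition}\label{pairs} Let $C$ and $D$ be as above.
\begin{enumerate}
\item We call $(C,D)$ a {\sc duality pair} if \eqref{FR} holds for all $f\in\Gamma(C)$ and $g\in\Gamma(D)$.
\item We call $(f,g)\in\Gamma(C)\times\Gamma(D)$ a {\sc gap pair} if $f+g$ attains its infimum and $\dual(f,g)<\prim(f,g)$.
\item A sequence $\{(x_n,y_n)\}\subset C\times D$ is {\sc admissible} if $x_n-y_n\to0$ and there are $f\in\Gamma(C)$ and $g\in\Gamma(D)$ with $\sup_nf(x_n)<\infty$ and $\sup_ng(y_n)<\infty$.
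\item An admissible sequence is {\sc escaping} if $\{x_n\}$ has no weakly convergent subsequence.
\end{enumerate}
\end{Definition}

If $C$ and $D$ are closed, their indicator functions show that every sequence in $C\times D$ with $x_n-y_n\to0$ is admissible.

All these notions are invariant under a common translation of $C$ and $D$, so in the proofs we assume that $0\in C\cap D$. Given an admissible sequence, we can replace $f$ and $g$ in (c) by $\max\{f-\lambda,0\}$ and $\max\{g-\lambda,0\}$ with large $\lambda$. We then have
\begin{equation}\label{normal}
f,g\ge0,\qquad f(0)=g(0)=f(x_n)=g(y_n)=0\;\mbox{ for all }\;n.
\end{equation}
If $D$ is closed, we take $g=\delta_D$ here. The next two propositions construct gap pairs.

\begin{Proposition}\label{gap1} Let $X$ be a quasi-complete LCTV space. Suppose that $0\notin\iri(C-D)$ and that there is an admissible sequence for which $\{x_n\}$ is not relatively weakly compact. Then a gap pair exists. If $D$ is a closed affine subspace, its second function can be taken to be $\delta_D$.
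\end{Proposition}
\pf Let $P:=\cone(C-D)$ and $M:=P\cap(-P)$. Then $M$ is a subspace, $M\ne P$, $C\subset P$, and $C\cap D\subset M$. The sets $C$ and $D$ cannot both lie in $M$, and by symmetry we may assume that there is $c\in C\setminus M$. If $D$ is a subspace, then $D\subset M$, and so no exchange of $C$ and $D$ is needed.

If $a,b\in P$ and $a+b\in M$, then $-a=b-(a+b)\in P$, and hence $a,b\in M$. It follows that the function $\theta$ equal to $1$ on $C\cap M$ and to $0$ on $C\setminus M$ is convex. It also follows that $x_n'\notin M$, where
\begin{equation*}
x_n':=\Big(1-\frac1n\Big)x_n+\frac1nc,\qquad y_n':=\Big(1-\frac1n\Big)y_n.
\end{equation*}
With $f$ and $g$ as in \eqref{normal}, we have $x_n'-y_n'\to0$, $f(x_n')\le f(c)/n$, and $g(y_n')=0$. The sequence $\{x_n'\}$ is not relatively weakly compact, because $x_n\in[1,2]\cdot(x_n'-[0,1]c)$ for $n\ge2$.

Apply Theorem~\ref{interp} to $\{x_n'\}$ with $F:=f+1$ and $\tau_n:=1+f(c)$. The resulting function $\ph$ satisfies $f+\ph\in\Gamma(C)$. We have $f+\ph+g\ge1$ on $C\cap D$, with equality at the origin. On the other hand, $(f+\ph)(x_n')+g(y_n')\to0$ along a subsequence, and so $\dual(f+\ph,g)\le0$ by \eqref{values}. Thus $(f+\ph,g)$ is a gap pair. \h

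\begin{Proposition}\label{gap2} Let $X$ be a Fr\'echet space. Suppose that $\xi(x_n-y_n)\not\to0$ for some escaping sequence and some $\xi\in\Lambda(C-D)$. Then a gap pair exists. If $D$ is a closed affine subspace, its second function can be taken to be $\delta_D$.
\end{Proposition}
\pf After passing to a subsequence and multiplying $\xi$ by a constant, we have
\begin{equation}\label{negative}
\limsup_{n\to\infty}\xi(x_n-y_n)\le-1.
\end{equation}
Subtracting an element of $X^*$ from $\xi$ does not affect \eqref{negative}. Take $f$ and $g$ as in \eqref{normal}. By Lemma~\ref{dominate}, there are $\rho\ge1$ and a weakly continuous seminorm $s$ such that $F:=\rho(1+f)+s$ and $G:=\rho(1+g)+s$ both majorize $|\xi|$. Put
\begin{equation}\label{tau}
\tau_n:=2F(x_n)+2G(y_n)=4\rho+2s(x_n)+2s(y_n).
\end{equation}
These data satisfy
\begin{equation}\label{data}
F\in\Gamma(C),\quad G\in\Gamma(D),\quad|\xi|\le\min\{F,G\},\quad\tau_n\ge\max\{1,2F(x_n),2G(y_n)\}.
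\end{equation}

\noindent{\bf Case 1: $\{x_n/\tau_n\}$ has no weakly convergent subsequence.} In this case we use only \eqref{normal}, \eqref{negative}, \eqref{data}, and $x_n-y_n\to0$. The sequence $\{y_n/\tau_n\}$ has no weakly convergent subsequence either. By (F1), no subsequence of these two sequences is relatively weakly compact. Apply Theorem~\ref{interp} to $F$ and $\xi|_C$, and then, along the resulting subsequence, to $G$ and $-\xi|_D$. We obtain proper l.s.c.\ convex functions $\ph$ and $\psi$ with
\begin{equation*}
\xi\le\ph<\infty\;\mbox{ on }C,\qquad-\xi\le\psi<\infty\;\mbox{ on }D,\qquad\ph(0)=\psi(0)=0,
\end{equation*}
such that $\ph(x_n)=\xi(x_n)$ and $\psi(y_n)=-\xi(y_n)$ along a common subsequence. The functions $f+\ph\in\Gamma(C)$ and $g+\psi\in\Gamma(D)$ have a nonnegative sum that vanishes at the origin. Along the subsequence,
\begin{equation*}
(f+\ph)(x_n)+(g+\psi)(y_n)=\xi(x_n-y_n).
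\end{equation*}
Hence $\dual(f+\ph,g+\psi)\le-1$ by \eqref{values} and \eqref{negative}, and we have a gap pair.\\[1ex]
{\bf Case 2: $x_n/\tau_n\to r$ weakly along a subsequence.} Pass to this subsequence. Since $\{x_n\}$ has no weakly convergent subsequence, we have $\tau_n\to\infty$. Also $y_n/\tau_n\to r$ weakly. Dividing \eqref{tau} by $\tau_n$ and using the weak continuity of $s$ gives $s(r)=1/4$. By Lemma~\ref{ray}(a), both $f$ and $g$ are nonincreasing in the direction $r$, and $r\in\rec(C)\cap\rec(D)$.

Choose $x^*\in X^*$ with $\la x^*,r\ra=\xi(r)$. In the notation of Lemma~\ref{ray}(b), define
\begin{equation*}
\hat\xi:=\xi-x^*,\qquad\hat F:=(F+|x^*|)_r\in\Gamma(C),\qquad\hat G:=(G+|x^*|)_r\in\Gamma(D).
\end{equation*}
Since $\hat\xi(r)=0$, we have $|\hat\xi|\le\min\{\hat F,\hat G\}$. Let
\begin{equation*}
\hat\tau_n:=\tau_n+2|\la x^*,x_n\ra|+2|\la x^*,y_n\ra|,\qquad\hat x_n:=x_n+t_nr,\qquad\hat y_n:=y_n+t_nr,
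\end{equation*}
where $t_n\ge0$ is so large that $s(\hat x_n)\ge n\hat\tau_n$. For any choice of $t_n\ge0$ we have
\begin{equation*}
\hat F(\hat x_n)\le F(x_n)+|\la x^*,x_n\ra|,\qquad\hat G(\hat y_n)\le G(y_n)+|\la x^*,y_n\ra|.
\end{equation*}
Moreover, $\hat x_n-\hat y_n=x_n-y_n$. Thus the new data satisfy \eqref{normal}, \eqref{negative}, and \eqref{data}. Since $s(\hat x_n/\hat\tau_n)\to\infty$, Case~1 applies to them.

Finally, let $D$ be a closed subspace and $g=\delta_D$. By Lemma~\ref{dominate}, $\xi|_D$ is continuous. Subtracting a continuous extension of it at the start of the proof, we may assume that $\xi=0$ on $D$. In Case~2 we then have $r\in D$ and can take $x^*=0$. In Case~1 we can take $\psi=0$. \h

We are now in a position to prove the main result of the paper.

\begin{Theorem}\label{main} Let $C$ and $D$ be domains in a Fr\'echet space $X$ with $C\cap D\ne\emp$. The following properties are equivalent:
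\begin{enumerate}
\item $(C,D)$ is a duality pair.
\item The equality \eqref{FR} holds for all $f\in\Gamma(C)$ and $g\in\Gamma(D)$ such that $f+g$ attains its infimum.
\item At least one of the following two conditions is satisfied:
\begin{itemize}[leftmargin=3em]
\item[{\rm(I)}] $0\in\iri(C-D)$, and $\xi(x_n-y_n)\to0$ for every admissible sequence and every $\xi\in\Lambda(C-D)$.
\item[{\rm(K)}] For every admissible sequence, $\{x_n\}$ has a weakly convergent subsequence.
\end{itemize}
\end{enumerate}
Condition {\rm(I)} always follows from
\begin{equation}\label{qc}
0\in\tri(C-D).
\end{equation}
It is equivalent to \eqref{qc} if $C$ and $D$ are closed, and also if some admissible sequence is unbounded. When $D$ is a closed affine subspace, it suffices to test {\rm(b)} with $g=\delta_D$.
\end{Theorem}
\pf To prove (c)$\Longrightarrow$(a), suppose that $\dual(f,g)<\gamma<\prim(f,g)$ for some $f\in\Gamma(C)$, $g\in\Gamma(D)$, and $\gamma\in\R$. By \eqref{values}, there are $x_n$ and $y_n$ with $x_n-y_n\to0$ and $f(x_n)+g(y_n)\le\gamma$. If $b$ is a continuous affine minorant of $g$, then $f+b\in\Gamma(C)$ and
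\begin{equation*}
(f+b)(x_n)\le\gamma+b(x_n)-b(y_n)\to\gamma.
\end{equation*}
The same argument applies to $\{y_n\}$, so the sequence is admissible. Under (K), a subsequence of $\{(x_n,y_n)\}$ converges weakly to a point $(x,x)$. Then $f(x)+g(x)\le\gamma$, a contradiction. Under (I), Theorem~\ref{subgrad} provides $\xi\in\Lambda(C-D)$ with $\gamma\ge\prim(f,g)+\xi(x_n-y_n)$. Passing to the limit again gives a contradiction.

The implication (a)$\Longrightarrow$(b) is obvious. To prove (b)$\Longrightarrow$(c), assume that there is no gap pair and that (K) fails. Fix an escaping sequence $\{(x_n,y_n)\}$ together with $f$ and $g$ as in \eqref{normal}. Proposition~\ref{gap1} shows that $0\in\iri(C-D)$. Fix $\xi\in\Lambda(C-D)$. Proposition~\ref{gap2} shows that
\begin{equation}\label{esc}
\xi(a_n-b_n)\to0\;\mbox{ for every escaping sequence }\;\{(a_n,b_n)\}.
\end{equation}
It remains to extend \eqref{esc} to all admissible sequences.

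Suppose that this fails. Then there is an admissible sequence $\{(x_n',y_n')\}$ such that $u_n:=x_n'-y_n'$ satisfies $\inf_n|\xi(u_n)|>0$. By \eqref{esc} it is not escaping, so we may assume that $\{x_n'\}$ and $\{y_n'\}$ converge weakly. Their closed convex hulls $K_1$ and $K_2$ are weakly compact by (F1). They lie in sublevel sets of members of $\Gamma(C)$ and $\Gamma(D)$, and so $K_1-K_2$ is a closed convex subset of $C-D$. Hence the compact convex set $\overline{\co}\,\{u_n\}$ lies in $C-D$. By Lemma~\ref{absorb}, there is $\ve>0$ such that
\begin{equation*}
\ve u_n=x_n''-y_n''\;\mbox{ with }\;f(x_n'')+g(y_n'')\le1.
\end{equation*}
This new sequence is admissible, and it is not escaping by \eqref{esc}. We may thus assume that $\{x_n''\}$ converges weakly. Then the midpoints $\frac12(x_n+x_n'',y_n+y_n'')$ form an escaping sequence. Applying \eqref{esc} to it and to $\{(x_n,y_n)\}$ gives $\xi(u_n)\to0$. This contradiction proves (I). Property (b) was used only through Propositions~\ref{gap1} and~\ref{gap2}, which justifies the assertion about affine subspaces.

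By Definition~\ref{tri}, condition \eqref{qc} implies (I). Conversely, assume (I), and let $c_n\in C$ and $d_n\in D$ satisfy $c_n-d_n\to0$. We must show that $\xi(c_n-d_n)\to0$ for each $\xi\in\Lambda(C-D)$. If $C$ and $D$ are closed, then $\{(c_n,d_n)\}$ is admissible and we are done. Suppose instead that $\{(x_n,y_n)\}$ is an unbounded admissible sequence, with $f$ and $g$ as in \eqref{normal}. For some $x^*\in X^*$, both $\la x^*,x_n\ra$ and $\la x^*,y_n\ra$ tend to $\infty$ along a subsequence. Passing to a further subsequence of $\{(x_n,y_n)\}$ only, we arrange that
\begin{equation*}
\la x^*,x_n\ra\ge(f-x^*)(c_n),\qquad\la x^*,y_n\ra\ge(g-x^*)(d_n).
\end{equation*}
Then $f-x^*\in\Gamma(C)$ is nonpositive at $\frac12(x_n+c_n)$, and $g-x^*\in\Gamma(D)$ is nonpositive at $\frac12(y_n+d_n)$. So these midpoints form an admissible sequence. Applying (I) to it and to $\{(x_n,y_n)\}$ yields $\xi(c_n-d_n)\to0$. \h

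The rest of the section is devoted to consequences of this theorem. The first one shows that the tame relative interior cannot be enlarged. Its compatibility assumptions are satisfied by each of $\ri$, $\tri$, $\iri$, and $\qri$.

\begin{Corollary}\label{optimal} Let $X$ be a Fr\'echet space.
\begin{enumerate}
\item Condition \eqref{qc} holds if and only if $(C\times\R,D\times\R)$ is a duality pair.
\item Let $\Omega\mapsto\gri(\Omega)\subset\Omega$ be any operation on the convex subsets of $X$ and of $X\times\R$ that commutes with translations and satisfies $\gri(\Omega)\times\R\subset\gri(\Omega\times\R)$ for $\Omega\subset X$. Suppose that $0\in\gri(\dom f-\dom g)$ implies \eqref{FR} for proper l.s.c.\ convex functions on $X\times\R$. Then $\gri(\Omega)\subset\tri(\Omega)$ whenever $\Omega$ is a difference of two domains in $X$.
\end{enumerate}
\end{Corollary}
\pf (a) If $\ox\in C\cap D$, then $x_n=y_n:=(\ox,n)$ defines an unbounded escaping sequence for $(C\times\R,D\times\R)$. By Theorem~\ref{main}, this is a duality pair if and only if $0\in\tri((C-D)\times\R)$. Now use Proposition~\ref{basic}(b).

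(b) Let $u\in\gri(C_1-C_2)$, where $C_1$ and $C_2$ are domains. Put $C:=C_1$ and $D:=C_2+u$. Then $C\cap D\ne\emp$ and $0\in\gri((C-D)\times\R)$. Hence $(C\times\R,D\times\R)$ is a duality pair, and (a) gives $u\in\tri(C_1-C_2)$. \h

In reflexive spaces the characterization becomes purely geometric for nonclosed domains as well.

\begin{Corollary}\label{reflexive} Let $X$ be a reflexive Banach space. Then $(C,D)$ is a duality pair if and only if $0\in\tri(C-D)$ or the following holds. Whenever $C_0\subset C$ and $D_0\subset D$ are nonempty closed convex sets with $\rec(C_0)\subset\rec(C)$ and $\rec(D_0)\subset\rec(D)$, every sequence $\{x_n\}\subset C_0$ with $\dist(x_n,D_0)\to0$ is bounded.

In particular, if $X$ is finite-dimensional, then $(C,D)$ is a duality pair if and only if
\begin{equation*}
\ri(C)\cap\ri(D)\ne\emp\quad\mbox{or}\quad\rec(C)\cap\rec(D)=\{0\}.
\end{equation*}
\end{Corollary}
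\pf By reflexivity, (K) fails exactly when some admissible sequence is unbounded. By Lemma~\ref{ray}(a), each nonempty sublevel set $C_0$ of a member of $\Gamma(C)$ satisfies $\rec(C_0)\subset\rec(C)$. In view of Theorem~\ref{main}, it remains to show that each set $C_0$ as in the statement lies in such a sublevel set.

Take a nonnegative $f\in\Gamma(C)$, and let $f_0$ be the closed convex hull of $\min\{f+\|\cdot\|^2,\delta_{C_0}\}$. This function vanishes on $C_0$ and is finite on $C$. If $f_0(x)<\infty$, then $x=\lim\big(t_jc_j+(1-t_j)a_j\big)$, where $c_j\in C$, $a_j\in C_0$, the numbers $t_j\in[0,1]$ converge to some $t$, and $t_j(f(c_j)+\|c_j\|^2)$ is bounded. If $t=0$, then $t_jc_j\to0$ and $x\in C_0$. If $t>0$, we may assume that $c_j\to c\in C$ weakly. Then $x-tc$ is the weak limit of $(1-t_j)a_j$. It belongs to $(1-t)C_0$ if $t<1$ and to $\rec(C_0)$ if $t=1$. In all cases $x\in C$, and so $f_0\in\Gamma(C)$.

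In finite dimensions we have $\tri(C-D)=\ri(C-D)=\ri(C)-\ri(D)$. An unbounded admissible sequence yields a unit vector in $\rec(C)\cap\rec(D)$ by Lemma~\ref{ray}(a). Conversely, given such a vector $r$, take $C_0=D_0:=\ox+[0,\infty)r$ with $\ox\in C\cap D$. \h

The next consequence concerns parametric convex programs.

\begin{Corollary}\label{setvalued} Let $H\colon X\rightrightarrows Y$ be a set-valued mapping between Fr\'echet spaces with closed convex graph, and let $\ox\in\dom H$. The following properties are equivalent:
\begin{enumerate}
\item For every $f\in\Gamma(\gph H)$, the optimal value function $m(x):=\inf\{f(x,y)\;|\;y\in H(x)\}$ is l.s.c.\ at $\ox$.
\item Either $\ox\in\tri(\dom H)$, or $\{y_n\}$ has a weakly convergent subsequence whenever $x_n\to\ox$ and $y_n\in H(x_n)$.
\end{enumerate}
\end{Corollary}
\pf Let $C:=\gph H$ and $D:=\{\ox\}\times Y$, so that $C-D=(\dom H-\ox)\times Y$. By \eqref{values}, we have $\prim(f,\delta_D)=m(\ox)$ and $\dual(f,\delta_D)=\liminf_{x\to\ox}m(x)$. Apply Theorem~\ref{main} and Proposition~\ref{basic}(b). \h

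The necessity of the intrinsic relative interior condition does not depend on metrizability. So, for closed domains and in the absence of compactness, this consequence of the assumptions of \cite{CMNS} is unavoidable in all quasi-complete spaces.

\begin{Corollary}\label{lctv} Let $(C,D)$ be a duality pair of closed convex sets in a quasi-complete LCTV space. Then $C\cap D$ is weakly compact or $0\in\iri(C-D)$.
\end{Corollary}
\pf If $C\cap D$ is not weakly compact, then by (F1) it contains a sequence $\{x_n\}$ without weak cluster points. Apply Proposition~\ref{gap1} with $y_n:=x_n$. \h

We conclude with two examples. The first one shows that \eqref{qc} is strictly weaker than the Attouch-Brezis condition and that it cannot be relaxed to $0\in\iri(C-D)$.

\begin{Example}{\rm Let $X:=\ell^2\times\R$, $C:=\Omega_p\times\R$, and $D:=\{0\}\times\R$, with $\Omega_p$ from Example~\ref{lp}. Then $\cone(C-D)=\ell^p\times\R$ is a nonclosed subspace, and (K) fails. By Corollary~\ref{optimal}(a), $(C,D)$ is a duality pair if and only if $p>1$.

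Let $1<p<2$ and $a\in(\ell^p)^*\setminus\ell^2$. Put $f(y,t):=\la a,y\ra$ on $C$, $f:=\infty$ elsewhere, and $g:=\delta_D$. Then $f\in\Gamma(C)$, since $a$ is a uniform limit on $\Omega_p$ of elements of $\ell^2$. Both sides of \eqref{FR} are zero. A dual solution would be a pair $(b,0)\in X$ with $\la a-b,y\ra\ge0$ on $\Omega_p$, which forces $a=b\in\ell^2$. Hence the supremum is not attained, and no theorem that guarantees dual attainment covers these domains.

For $p=1$ a gap pair is given by $g:=\delta_D$ and
\begin{equation*}
f(y,t):=\sup_{n\in\N}\Big(-y_1-\ldots-y_n-\frac tn\Big)+\delta_C(y,t).
\end{equation*}
Indeed, $f\le1+|t|$ on $C$ and $\prim(f,g)=f(0,0)=0$. Let $y^m$ have its first $m$ coordinates equal to $1/m$ and the others equal to zero. Then $y^m\to0$ in $\ell^2$ and $f(y^m,m)\le-1$. Thus $\dual(f,g)\le-1$.}
\end{Example}

The second example shows that the alternative between \eqref{qc} and compactness fails in complete nonmetrizable spaces.

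\begin{Example}{\rm Let $I$ be an uncountable set. Equip $X:=\ell^1(I)\times\R$ with the seminorms $|t|+\sum_{i\in J}|y_i|$, where $J\subset I$ is countable. This space is complete, and $X^*$ consists of the pairs in $\ell^\infty(I)\times\R$ with countable support. Let $B$ be the closed unit ball of $\ell^1(I)$, and consider the closed sets $C:=B\times\R$ and $D:=\{0\}\times\R$. Condition (K) fails. The functional $\xi(y,t):=\sum_iy_i$ is bounded on $C-D=C$, while every neighborhood of the origin contains a point $(e_i,0)$, where $e_i$ is a coordinate unit vector. Hence $0\notin\tri(C-D)$.

Nevertheless, $(C,D)$ is a duality pair. Let $f\in\Gamma(C)$ and $g\in\Gamma(D)$, and assume without loss of generality that $\alpha:=\prim(f,g)$ is finite. The functions
\begin{equation*}
\mu_n(u):=\min\big\{f(u+z)+g(z)\;\big|\;z\in\{0\}\times[-n,n]\big\}
\end{equation*}
belong to $\Gamma(C)$ and decrease to $\mu$. Since $\mu_n(0)\ge\alpha$, there are $x_n^*\in X^*$ with $\mu_n\ge\alpha-1/n+x_n^*$. The function $\mu_1$ is also l.s.c.\ for the Banach norm of $\ell^1(I)\times\R$, and so it is bounded above on a norm ball around the origin. Thus $\{x_n^*\}$ is norm bounded. Its members are supported in one countable set, so it has a weak$^*$ cluster point $x^*\in X^*$. We get $\mu\ge\alpha+x^*$, and hence $\dual(f,g)=\alpha$.}
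\end{Example}

\end{document}
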